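\documentclass[10pt,journal,letterpaper,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ent}{\mathsf{H}}
\providecommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Clique-width delimits exact inference for random fields with homogeneous pairwise factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
Random fields with homogeneous pairwise factors and arbitrary unary factors are tractable on complete graphs, on complete bipartite graphs and, more generally, on graphs of bounded clique-width. We prove a converse. Fix any positive pairwise factor of rank at least two and any graph class closed under blowing up vertices into cliques or independent sets. Under the Exponential Time Hypothesis, the partition function and the marginals can be computed in polynomial time if and only if the class has bounded clique-width. More precisely, on the blow-ups of any single graph of rational rank-width $w$, the exponent of the running time lies between $\Omega(\sqrt w/\log w)$ and $\bigO(w)$. For sum-product circuits we obtain unconditional results. The exponent on blow-ups is $\Theta(w)$, and every graph, blown up or not, requires size $2^{\Omega(w/\log w)}$.
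\end{abstract}}

\maketitle

\section{Introduction}
Which graph structures permit exact inference in a random field? If every edge may carry its own pairwise factor, the answer is governed by tree-width \cite{CSH}, as it is for constraint satisfaction \cite{Grohe,DJ,Marx}. The hardness proofs switch some edges off and use others to tie variables together. Neither operation is available when all edges share one factor, and the answer is indeed different. Flach \cite{Flach} showed that such models are tractable on complete and complete bipartite graphs, whatever their unary factors. He proposed them as benchmarks for approximate inference and knew of no further examples of large tree-width.

Counting arguments of this kind work for all graphs of bounded clique-width \cite{Kotek,KM,OSV}. In the other direction, hardness is known for unrestricted graphs \cite{BG} and, for the related maximum cut problem, on particular classes \cite{ABMR} and on specially constructed graphs of growing clique-width \cite{FGLS}. These results leave open whether entirely different graph structures are tractable as well.

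We show that there are no others among the classes closed under \emph{blow-ups}. This is the operation that produces complete graphs from a vertex and complete bipartite graphs from an edge. On such a class, inference takes polynomial time exactly if the clique-width is bounded or the pairwise factor has rank one (Theorem~\ref{th:dichotomy}). The result assumes the Exponential Time Hypothesis (ETH) and follows from a lower bound for the blow-ups of each individual graph (Theorem~\ref{th:exponent}). For quadratic potentials with an unbounded number of labels, the same classification holds for all graph classes (Theorem~\ref{th:quadratic}). Finally, we give unconditional lower bounds for sum-product circuits on every graph (Theorem~\ref{th:circuits}). The closest earlier circuit bounds concern tree-width \cite{ACMS,Korhonen} or particular graphs \cite{dCM}.

The main idea is to regard the graph as a communication network in which each vertex hears only the sum of the numbers sent by its neighbours, as in the wireless model of \cite{ADT}. We prove that (i) large width allows any linear map between many terminals to be realised by local operations, and (ii) the unary factors of a blown-up vertex can implement any local operation. As in \cite{Marx}, routing takes the place of a grid theorem. In particular we do not use the grid theorem for rank-width \cite{GKMW}, and the dependence on the width is polynomial.

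\section{The model class; the upper bound}\label{sec:model}
Let $G=(V,E)$ be a simple graph with $n$ vertices and adjacency matrix $A$. We consider $K$-valued random fields
\begin{equation}\label{eq:model}
 p(x)=\frac1Z\prod_{\{ij\}\in E}g(x_i,x_j)\prod_{i\in V}q_i(x_i),
\end{equation}
where $g$ is a fixed symmetric $K\times K$ matrix of positive rationals. The input consists of $G$ and of non-negative rational unary factors $q_i\not\equiv0$. Its length in bits is denoted by $\mathcal L$. \emph{Inference} means computing the partition sum $Z$ exactly. Computing the unary marginals is an equivalent task: a marginal is a ratio of two partition sums, and $Z$ is determined by one non-zero value $p(x)$, which is a product of $n$ marginals under successive clamping. All logarithms are binary.

If $g$ has rank one, the variables are independent. Otherwise there are two labels, say $0$ and $1$, with
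\begin{equation}\label{eq:gamma}
 \gamma=g(0,0)\,g(1,1)/g(0,1)^2\neq1 .
\end{equation}
The other labels can be suppressed by the unary factors. After a re-parametrisation, the model class therefore contains all binary fields with
\begin{equation}\label{eq:normal}
 g(x_i,x_j)=\gamma^{x_ix_j},\qquad q_i(0)=\beta_i>0,\qquad q_i(1)=1 .
\end{equation}

Give each vertex of $G$ a \emph{type}, either ``clique'' or ``independent set''. The \emph{blow-up} $G[N]$ replaces each vertex by a group of $N$ vertices of that type, and each edge by a complete bipartite graph between the two groups. A class is \emph{closed under blow-ups} if every member $G$ admits a choice of types for which all $G[N]$ belong to the class. This holds for every class closed under adding adjacent twins, hence for every class of intersection graphs in which objects may be repeated. It also holds for every class closed under adding non-adjacent twins.

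For $U\subseteq V$ let $\rho(U)=\rank A[U,V\setminus U]$, the rank being taken over $\Q$. A \emph{decomposition} splits $V$ recursively into two parts until only singletons remain. Its width is the largest value of $\rho$ on a part. The least possible width is the \emph{rational rank-width} $w=w(G)$. We use three known facts.
\begin{itemize}
\item A class has bounded $w$ if and only if it has bounded clique-width \cite[Lemma~3.2]{OSV}.
\item A decomposition of width at most $3w+1$ can be found in time $2^{3w}n^{\bigO(1)}$ \cite{OS}, \cite[Theorem~3.1]{OSV}.
\item If $w\geq2$, there is a set $T\subseteq V$ of size $w-1$ that is \emph{well-linked} \cite[Sec.~5]{OS}, meaning that
\begin{equation}\label{eq:linked}
 \rho(U)\geq\min\{\abs{T\cap U},\abs{T\setminus U}\}\qquad\text{for all }U\subseteq V .
\end{equation}
\end{itemize}

Take a decomposition of width $r$. The \emph{profile} of a labelling of a part $U$ records, for each label and each vertex outside $U$, how many neighbours in $U$ carry this label. For each label this is a vector in the column space of $A[V\setminus U,U]$, so it is determined by $r$ of its entries. Hence there are at most $n^{Kr}$ profiles. Let $H_U(c)$ be the sum, over the labellings with profile $c$, of the product of all factors inside $U$.

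Suppose $U$ is split into $U_1$ and $U_2$. The number of edges between a label class of $U_1$ and a label class of $U_2$ does not change if either labelling is replaced by one with the same profile. So two profiles $c_1,c_2$ determine the product $\Gamma(c_1,c_2)$ of the pairwise factors between the parts. They also determine the profile $c_1*c_2$ of the union, and
\begin{equation}\label{eq:dp}
 H_U(c)=\sum_{c_1*c_2=c}\Gamma(c_1,c_2)\,H_{U_1}(c_1)\,H_{U_2}(c_2).
\end{equation}
We evaluate $\Gamma$ by storing one labelling per profile. The set $V$ has a single profile, whose value is $Z$. This gives the following form of the known upper bound \cite{Flach,Kotek,KM,OSV}.

\begin{Theorem}\label{th:upper}
If $w\geq1$, then $Z$ can be computed with $n^{\bigO(Kw)}$ additions and multiplications of non-negative numbers, and in time $n^{\bigO(Kw)}\mathcal L^{\bigO(1)}$.
\end{Theorem}

\begin{Remark}
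A decomposition of $G$ extends to $G[N]$ by splitting the groups last, so $w(G[N])\leq\max\{w,1\}$. Inference on the blow-ups of $G$ thus has exponent $\bigO(Kw)$.
\end{Remark}

\section{Cuts and commutators}
If $\Lambda$ is the diagonal indicator matrix of a set $U$, then $\Lambda A-A\Lambda$ has rank $2\rho(U)$. We need an analogue of \eqref{eq:linked} for arbitrary real diagonal matrices. Throughout this section, $\Lambda=\operatorname{diag}(\lambda_v)$ is real and $r\geq2$ is an integer with
\begin{equation}\label{eq:comm}
 \rank(\Lambda A-A\Lambda)\leq r .
\end{equation}
We say that a vertex set $U$ is \emph{separated} from $U'$ if there are $c\in\R$ and $\delta>0$ with $\abs{\lambda_u-c}\leq\delta$ on $U$ and $\abs{\lambda_v-c}\geq2\delta$ on $U'$. It is well known that separation forces singular values to decay \cite{BT}. For an integer matrix, this decay bounds the rank.

\begin{Lemma}\label{lem:sep}
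There is a number $\ell=\bigO(r\log r)$, depending only on $r$, such that $\rank A[U,U']\leq\ell$ whenever $U$ is separated from $U'$.
\end{Lemma}
\begin{proof}
Let $B$ be a non-singular $m\times m$ submatrix of $A[U,U']$. Let $\Lambda_1,\Lambda_2$ be the diagonal matrices of the values $\lambda-c$ on its rows and columns. By \eqref{eq:comm}, $B-\Lambda_1B\Lambda_2^{-1}$ has rank at most $r$. By telescoping, $B-\Lambda_1^jB\Lambda_2^{-j}$ has rank at most $jr$. The entries of $\Lambda_1^jB\Lambda_2^{-j}$ are at most $2^{-j}$ in absolute value. With $j=\lfloor m/(2r)\rfloor$ it follows that at least $m/2$ singular values of $B$ are at most $m2^{-j}$. All of them are at most $m$, so
\[
 1\leq\abs{\det B}\leq m^m2^{-jm/2}.
\]
Thus $\lfloor m/(2r)\rfloor\leq2\log m$, which gives $m=\bigO(r\log r)$.
\end{proof}

The next lemma handles values that are too close to be separated.

\begin{Lemma}\label{lem:split}
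Let $I_1,\dots,I_{r+1}$ be disjoint vertex sets with union $W$. There is an index $j$ such that
\[
 \rank A[U',U]\leq2\rank A[I_j,W\setminus I_j]
\]
for every partition of $I_j$ into sets $U,U'$ that share no value of $\lambda$.
\end{Lemma}
\begin{proof}
Put $A'=A[W,W]$ and $L=\{(y,A'y)\mid y\in\R^W\}\subseteq(\R^2)^W$. Let $\Lambda$ multiply the pair at $v$ by $\lambda_v$. Since $\Lambda(y,A'y)-(\Lambda y,A'\Lambda y)=(0,(\Lambda A'-A'\Lambda)y)$, we have $\dim(L+\Lambda L)\leq\dim L+r$.

For a subspace $M\subseteq(\R^2)^W$, let $M_j$ consist of the restrictions to $I_j$ of the elements of $M$ that vanish on $I_{j+1}\cup\dots\cup I_{r+1}$. Then $\dim M=\sum_j\dim M_j$, and $(L+\Lambda L)_j\supseteq L_j+\Lambda L_j$. As there are $r+1$ indices, one of them satisfies $\Lambda L_j\subseteq L_j$. For this index, $L_j$ is invariant under all polynomials in $\Lambda$, including the coordinate projection onto $U'$.

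Let $b=\rank A[I_j,W\setminus I_j]$. Consider the vectors $y$ supported on $U$ for which $A'y$ vanishes outside $I_j$. They form a subspace of codimension at most $b$ in $\R^U$. For such $y$, the restriction of $(y,A'y)$ to $I_j$ lies in $L_j$, and so does its projection onto $U'$. This projection is therefore the restriction of some $(y',A'y')$, where $y'$ vanishes on $I_j$. Hence $A[U',U]y$ lies in the column space of $A[U',W\setminus I_j]$, whose dimension is at most $b$.
\end{proof}

Now let $T$ be well-linked with $\abs T\geq3h$, and suppose that no $h$ vertices of $T$ share a value of $\lambda$. A shortest closed interval containing the values of $h$ vertices of $T$ then has positive length. An affine change of $\lambda$ preserves \eqref{eq:comm}, so we may take this interval to be $[-1,1]$. By minimality, each of $(-2,0]$ and $(0,2)$ contains the values of fewer than $h$ vertices of $T$. At least $h$ vertices of $T$ thus have $\abs{\lambda_v}\geq2$.

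Replace $\Lambda$ by $\Lambda^2$ and $r$ by $2r$, which again preserves \eqref{eq:comm}. Now $\lambda\geq0$, and \eqref{eq:linked} gives
\begin{equation}\label{eq:threshold}
 \rho(\{\lambda<\theta\})\geq h\qquad\text{for all }\theta\in(1,2].
\end{equation}
Put $\delta=1/(3r+3)$, $\theta_j=1+3j\delta$ and $I_j=\{\abs{\lambda-\theta_j}\leq\delta\}$ for $j=1,\dots,r+1$. Each $I_j$ is separated from the union of the others. Let $\theta=\theta_j$ for the index supplied by Lemma~\ref{lem:split}. The matrix of the cut in \eqref{eq:threshold} consists of the following blocks.
\begin{itemize}
\item The block between $\{\theta-\delta\leq\lambda<\theta\}$ and $\{\theta\leq\lambda\leq\theta+\delta\}$ has rank at most $2\ell$, by the two lemmas.
\item The set $\{\theta-\delta\leq\lambda<\theta\}$ is separated from $\{\lambda>\theta+\delta\}$. This block has rank at most $\ell$.
\item The remaining rows are covered by $\bigO(\log r)$ sets $\{\theta-2\eta\leq\lambda<\theta-\eta\}$, where $\eta=\delta,2\delta,4\delta,\dots$. Each is separated from $\{\lambda\geq\theta\}$ and contributes at most $\ell$.
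\end{itemize}
Consequently $h=\bigO(r\log^2r)$, and we have proved the following.

\begin{Theorem}\label{th:comm}
There is an absolute constant $c_0\geq1$ with the following property. Suppose that \eqref{eq:comm} holds, that $h\geq c_0r\log^2r$ is an integer, and that $T$ is well-linked with $\abs T\geq3h$. Then $\lambda$ is constant on some $h$ vertices of $T$.
\end{Theorem}

\begin{Remark}
The theorem fails for real edge weights. The weights $(f_u-f_v)/(\lambda_u-\lambda_v)$, with distinct $\lambda_v$ and generic $f_v$, give full rank to every cut, whereas the commutator has rank two.
\end{Remark}

\section{Routing in graphs of large width}
Let $T$ be a well-linked set of size $w-1$. Choose $k\geq2$ such that $\abs T\geq3h$ for $r=2k^2$ and $h=\lceil c_0r\log^2r\rceil$. For large $w$ this is possible with $k=\Omega(\sqrt w/\log w)$. Note that $h\geq k^2+2k$. Fix a set $S\subseteq T$ of $k$ \emph{terminals}.

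We first spread the signals of the terminals over $T$. Let $M$ be the matrix $A$ with independent indeterminates on its diagonal, and let $Y\subseteq T\setminus S$ have size $k$. We claim that
\begin{equation}\label{eq:minor}
 \det M[V\setminus S,\,V\setminus Y]\neq0 .
\end{equation}
We use the rank formula for mixed matrices \cite[Sec.~4.2]{Murota}. If the entries of a matrix are constants or distinct indeterminates, its rank is the minimum, over all constant submatrices, of the rank of the submatrix plus the number of omitted rows and columns.

Here the constant submatrices are $A[I,I']$ with disjoint $I\subseteq V\setminus S$ and $I'\subseteq V\setminus Y$. Adding $n-\abs I-\abs{I'}$ rows and columns extends such a submatrix to a cut with $Y$ on one side and $S$ on the other. By \eqref{eq:linked} this cut has rank at least $k$. So
\[
 \rank A[I,I']+(n-k-\abs I)+(n-k-\abs{I'})\geq n-k ,
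\]
which proves \eqref{eq:minor}.

Fix rational diagonal entries for which $M$ is invertible and \eqref{eq:minor} holds for all $Y$. Let $R=M^{-1}[V,S]$, with rows $R_v\in\Q^S$. By Jacobi's identity for complementary minors, \emph{any $k$ of the vectors $R_v$, $v\in T\setminus S$, are linearly independent.}

\begin{Lemma}\label{lem:phi}
Let $L_v\subseteq\Q^S$, $v\in V$, be subspaces with $L_s=\Q^S$ for all $s\in S$. Then the linear map
\[
 \Phi(\xi)=\Bigl(\bigl(\textstyle\sum_uA_{vu}\xi_u \bmod L_v\bigr)_{v\in V},\ \bigl(\langle R_v,\xi_v\rangle\bigr)_{v\in V}\Bigr)
\]
on $\bigoplus_vL_v$ has rank at least $k^2$.
\end{Lemma}
\begin{proof}
We may assume that the first component $\Phi'$ has rank less than $k^2$. Let $P_v$ be the orthogonal projection onto $L_v$, and put $P=\bigoplus_vP_v$ and $\widetilde A=A\otimes I_k$. The matrix $(I-P)\widetilde AP$ has the rank of $\Phi'$. Subtracting it from its transpose shows that $P\widetilde A-\widetilde AP$ has rank less than $2k^2$. The blocks of this commutator are $A_{uv}(P_u-P_v)$.

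Choose a vector $a$ such that the numbers $\lambda_v=a^\top P_va$ distinguish all distinct projections. They satisfy \eqref{eq:comm} with $r=2k^2$. By Theorem~\ref{th:comm}, at least $k^2+k$ vertices $v\in T\setminus S$ have the same subspace $L_v=L$.

Suppose that $L=0$, and let $Y$ consist of $k$ of these vertices. Replacing $A$ by $M$ does not change $\Phi'$. By \eqref{eq:minor}, the map $\xi\mapsto(\sum_uM_{vu}\xi_u)_{v\notin S}$ is injective on $\bigoplus_vL_v$. Its image thus has dimension $k^2+\sum_{v\notin S}\dim L_v$. Reduction modulo $\bigoplus_{v\notin S}L_v$ leaves dimension at least $k^2$, contrary to our assumption.

Hence $L\neq0$. At most $k-1$ of the vectors $R_v$, $v\in T\setminus S$, are orthogonal to $L$. So the second component of $\Phi$ has rank at least $k^2$.
\end{proof}

We now apply the min-max theorem for non-commutative rank \cite{FR}, \cite[Theorem~1.5]{IQS}, in the following form. \emph{Let $B_i$ be finitely many rational matrices of the same shape, such that $\dim\sum_iB_iW\geq\dim W$ for every subspace $W$ of their domain. Then, for some $t$, there are rational $t\times t$ matrices $D_i$ for which $\sum_iB_i\otimes D_i$ is injective.} The rectangular case follows from the square case by adding zero columns.

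Define maps from $(\Q^S)^V$ to $(\Q^S)^{V\setminus S}\oplus\Q^V$ as follows. Let
\[
 B_0\xi=\Bigl(\bigl(\textstyle\sum_uA_{vu}\xi_u\bigr)_{v\notin S},\ \bigl(\langle R_v,\xi_v\rangle\bigr)_{v\in V}\Bigr).
\]
For $v\notin S$, let $B_v\xi$ equal $\xi_v$ at position $v$ of the first component and zero elsewhere. Given $W$, let $L_v$ be its projection at $v$ for $v\notin S$, and let $L_s=\Q^S$ for $s\in S$. Then $W\subseteq\bigoplus_vL_v$ and $\sum_{v\notin S}B_vW=\bigoplus_{v\notin S}L_v$. Modulo the latter space, $B_0$ acts as $\Phi$. Lemma~\ref{lem:phi} says that $\dim\ker\Phi\leq\sum_{v\notin S}\dim L_v$, so
\[
 \dim\sum_iB_iW=\sum_{v\notin S}\dim L_v+\dim\Phi(W)\geq\dim W .
\]

We obtain $t$ and matrices $D_0$, $D_v$. Injectivity is a Zariski-open condition. We may therefore assume that $D_0$ is invertible and then, multiplying by $I\otimes D_0^{-1}$, that $D_0=I_t$. For the same reason we may choose $D_v$ for all $v\in V$ so that
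\[
 \mathbf M=\bA+\bigoplus_vD_v,\qquad\text{where }\bA=A\otimes I_t,
\]
is invertible. Taking direct sums of copies ensures $t\geq2k$. Injectivity now means that the system
\begin{equation}\label{eq:inj}
 (\mathbf M\xi^s)_v=0\quad(s\in S,\ v\notin S),\qquad \sum_{s\in S}R_{vs}\,\xi^s_v=0\quad(v\in V)
\end{equation}
in the vectors $\xi^s\in(\Q^t)^V$ has only the zero solution.

Let $J$ be the inclusion of $(\Q^t)^S$ into $(\Q^t)^V$. Call a matrix \emph{local} if it has the form $C=\bigoplus_vC_v$ with rational $t\times t$ blocks. Consider the linear map
\[
 C\mapsto J^\top\mathbf M^{-\top}C\,(R\otimes I_t)
\]
from local matrices to $kt\times kt$ matrices. Let $\Theta$ be orthogonal to its image in the trace inner product, and put $\Xi=\mathbf M^{-1}J\Theta$. In terms of the $t\times t$ blocks of $\Xi$, orthogonality says that $\sum_sR_{vs}\Xi_{vs}=0$ for every $v$. Moreover, $\mathbf M\Xi$ vanishes outside the rows of $S$. For each $i\leq t$, the $i$-th columns of the $k$ block columns of $\Xi$ therefore solve \eqref{eq:inj}. Hence $\Xi=0$ and $\Theta=0$, so the map is onto. Since $R\otimes I_t=(M\otimes I_t)^{-1}J$, we arrive at the routing theorem.

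\begin{Theorem}\label{th:routing}
Every graph of sufficiently large rational rank-width $w$ has a set $S$ of $k=\Omega(\sqrt w/\log w)$ vertices with the following property. There are $t\geq2k$ and local matrices $D,D'$ such that every rational $kt\times kt$ matrix $\Pi$ can be written as
\begin{equation}\label{eq:routing}
 \Pi=J^\top(\bA+D')^{-1}\,C\,(\bA+D)^{-1}J
\end{equation}
with a local matrix $C$.
\end{Theorem}

\begin{Remark}
Comparing dimensions gives $k^2\leq n$. Since bounded degree expanders have $w=\Omega(n)$, the number of terminals is optimal up to the logarithmic factor.
\end{Remark}

\section{Hardness of inference}
Let $g$ have rank at least two. We pass from inference on the blow-ups of $G$ to general constraint networks in four reductions. Each runs in time $f(G)$ times a polynomial in the length of its input. Here $f$ denotes a computable function, which may depend on $g$. The degree of the polynomial is an \emph{absolute} constant.

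\emph{Step 1: arbitrary weights for the counts.} Put $Q(m)=\sum_{\{uv\}\in E}m_um_v$. Given rational tables $H_v$ of arbitrary sign, we want to compute
\begin{equation}\label{eq:Y}
 Y(H)=\sum_{m\in\{0,\dots,N-1\}^V}\gamma^{Q(m)}\prod_vH_v(m_v).
\end{equation}
As in \cite{Flach}, we sort the labellings of the field \eqref{eq:normal} on $G[N]$ by the number $m_v$ of ones in each group. Let $e_v(m)$ be $\binom m2$ for a clique and $0$ for an independent set. Then
\begin{equation}\label{eq:counts}
 Z=\sum_{m\in\{0,\dots,N\}^V}\gamma^{Q(m)}\prod_v\Bigl(\gamma^{e_v(m_v)}\,[z^{m_v}]\prod_{i=1}^N(\beta_{vi}+z)\Bigr).
\end{equation}
We perturb a polynomial with distinct roots, a device familiar from the study of symmetric polynomials \cite{BJ}. Lagrange interpolation gives numbers $\delta_{vi}$ with
\[
 \sum_{i=1}^N\delta_{vi}\prod_{j\neq i}(j+z)=\sum_{m=0}^{N-1}\gamma^{-e_v(m)}H_v(m)\,z^m .
\]
For $U\subseteq V$, let $Z_U(\varepsilon)$ be the value of \eqref{eq:counts} with $\beta_{vi}=i+\varepsilon\delta_{vi}$ for $v\in U$ and $\beta_{vi}=i$ otherwise. By multilinearity, the sum $\sum_U(-1)^{n-\abs U}Z_U(\varepsilon)$ is obtained from \eqref{eq:counts} by replacing the polynomial of each group with
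\[
 \prod_i(i+\varepsilon\delta_{vi}+z)-\prod_i(i+z).
\]
Its coefficient of $\varepsilon^n$ is therefore $Y(H)$, and its degree in $\varepsilon$ is at most $nN$. We interpolate it from $nN+1$ values of $\varepsilon$ that have polynomial bit length and are small enough to keep all $\beta_{vi}$ positive. This takes $2^n(nN+1)$ partition sums.

\emph{Step 2: the distribution of $Q$.} We next compute all the numbers
\begin{equation}\label{eq:ae}
 a_e=\sum_{m:\,Q(m)=e}\ \prod_vH_v(m_v),\qquad 0\leq e\leq n^2N^2 .
\end{equation}
After clearing denominators, they are integers of absolute value at most $\bar a=\prod_v\sum_m\abs{H_v(m)}$. Choose the least positive integer $\kappa$ with $\max\{\gamma,1/\gamma\}^{\kappa^2}>2\bar a+1$. It is polynomially bounded. Move the entry $H_v(m)$ to position $\kappa m$ and fill the gaps with zeros. For these stretched tables, Step~1 returns $\sum_ea_e\gamma^{\kappa^2e}$. In this sum, the terms with smaller powers than a given one add up to less than half of that power in absolute value. The $a_e$ are thus recovered by successive rounding, starting from the largest power.

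\emph{Step 3: constraints on neighbourhood sums.} Given an integer $X\geq1$ and tables $F_v\colon\{0,\dots,X\}\times\{0,\dots,nX\}\to\{0,1\}$, we want to compute
\begin{equation}\label{eq:sums}
 \sum_{x\in\{0,\dots,X\}^V}\ \prod_vF_v\bigl(x_v,(Ax)_v\bigr).
\end{equation}
By inverting a Vandermonde matrix, write $F_v(x,y)=\sum_{z=0}^{nX}\widehat F_v(x,z)\,2^{zy}$. Then \eqref{eq:sums} becomes
\[
 \sum_{x,z}2^{z^\top Ax}\prod_v\widehat F_v(x_v,z_v).
\]
Let $\tau=n^3X^2+1$. Put $H_v(x+\tau z)=\widehat F_v(x,z)$, with zeros elsewhere. We have
\[
 Q(x+\tau z)=Q(x)+\tau\,z^\top Ax+\tau^2Q(z),
\]
and both $Q(x)$ and $z^\top Ax$ are less than $\tau$. So \eqref{eq:sums} equals $\sum_ea_e\,2^{\lfloor e/\tau\rfloor\bmod\tau}$, which Step~2 provides.

\emph{Step 4: constraint networks.} Take $S,t,D,D'$ from Theorem~\ref{th:routing}. They can be found from $G$ by exhaustive search. A \emph{network of degree $\Delta\geq1$} is a loopless multigraph on $S$ with maximum degree at most $\Delta$. Each edge carries a bit, and each node has a table of permitted assignments to its incident edges. We express the number of assignments permitted at all nodes as a sum \eqref{eq:sums} with $X\leq f(G)\,2^{4\Delta}$.

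Let $b=\lceil2\Delta/t\rceil$. Divide the edges between any two nodes into bundles of $b$ edges, with at most one smaller bundle. A node meets at most $\Delta/b+k\leq t$ bundles. Assign them distinct \emph{slots} among its $t$ coordinates, and orient each bundle. Let $\Pi$ be the zero-one matrix that copies the tail slot of each bundle to its head slot, and take $C$ from \eqref{eq:routing}.

For a given $G$, only finitely many zero-one matrices $\Pi$ occur, and we fix one $C$ for each. Hence there is a computable $p_0=p_0(G)$ such that, modulo any prime $p\geq p_0$, all matrices and inverses in \eqref{eq:routing} are defined and the identity holds. Choose a prime with $2^bp_0\leq p\leq2^{b+1}p_0$. For each $a\in(\F_p^t)^S$, the system
\begin{equation}\label{eq:system}
 (\bA+D)\,\xi=Ja,\qquad(\bA+D')\,\eta=C\xi
\end{equation}
has exactly one solution over $\F_p$, and this solution satisfies $J^\top\eta=\Pi a$.

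Let $x_v$ encode $(\xi_v,\eta_v)$ as $2t$ digits from $\{0,\dots,p-1\}$ in base $np$. We may take $X=(np)^{2t}$, which is at most $f(G)\,2^{4\Delta}$ because $2tb\leq4\Delta+2t$. No carries occur in $(Ax)_v$. The pair $(x_v,(Ax)_v)$ therefore determines the rows of \eqref{eq:system} at $v$. The table $F_v$ checks that $x_v$ is a valid code and that these equations hold.

At a terminal $s$, the first equation serves to define $a_s$. Here $F_s$ also checks three further conditions:
\begin{itemize}
\item $a_s$ vanishes outside the slots of outgoing bundles;
\item the outgoing slots of $a_s$ and the incoming slots of $\eta_s$ hold binary codes of assignments to their bundles;
\item the resulting assignment is permitted at $s$.
\end{itemize}
An assignment to the edges determines $a$, and $a$ determines $x$. Since $J^\top\eta=\Pi a$, both ends of each bundle read the same bits. Thus the non-zero terms of \eqref{eq:sums} correspond bijectively to the solutions of the network.

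Suppose now that inference on the blow-ups of a fixed graph $G$ takes time $\bigO(\mathcal L^{\omega})$, where $\omega\geq1$. By the four steps, the solutions of a network on $k$ nodes can be counted in time $\bigO(2^{c_1\omega\Delta})$ with an absolute constant $c_1$.

Consider 3-CNF formulas with at most $\mu$ variables and at most $\mu$ clauses, in which each variable occurs at most three times. By the sparsification lemma \cite{IPZ} and the usual splitting of variables, ETH implies that their satisfiability cannot be decided in time $\bigO(2^{\sigma\mu})$ for some absolute $\sigma>0$. Distribute the variables evenly among the $k$ nodes, and likewise the clauses. Add an edge for each occurrence of a variable in a clause at another node. A node permits an assignment if its own variables have values which agree with the edges carrying them and which, together with the remaining edges, satisfy its own clauses.

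This network has a solution exactly if the formula is satisfiable. Its degree is at most $6\lceil\mu/k\rceil$, and its tables can be built in time $2^{\bigO(\mu/k)}$. We thus decide satisfiability in time $\bigO(2^{c_2\omega\mu/k})$ with an absolute constant $c_2$. This forces $\omega\geq\sigma k/c_2$.

\begin{Theorem}\label{th:exponent}
Assume ETH. There are constants $c>0$ and $w_0$ such that the following holds for every positive $g$ of rank at least two, every graph $G$ of rational rank-width $w\geq w_0$, and every choice of types. Inference on the graphs $G[N]$, $N\geq1$, cannot be performed in time $\bigO(\mathcal L^{c\sqrt w/\log w})$.
\end{Theorem}

A class of unbounded clique-width contains graphs with arbitrarily large $w$. If it also contains their blow-ups, no fixed exponent suffices. Together with Theorem~\ref{th:upper}, this yields our main result.

\begin{Theorem}\label{th:dichotomy}
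Assume ETH. Let $g$ be a positive symmetric pairwise factor and let $\mathcal G$ be a graph class closed under blow-ups. The partition sum, or equivalently the unary marginals, can be computed in polynomial time for all graphs in $\mathcal G$ and all unary factors if and only if $g$ has rank one or $\mathcal G$ has bounded clique-width.
\end{Theorem}

The hard side includes, for example, unit interval graphs \cite{GR}, bipartite permutation graphs \cite{BL} and every other intersection class of unbounded clique-width.

\begin{Remark}
If the members of $\mathcal G$ and suitable types can be enumerated by an algorithm, then ETH may be replaced by $\mathrm{FPT}\neq\#\mathrm W[1]$. To count the $j$-cliques of a graph with $\nu$ vertices, find a member with $k\geq j^2$ and use a $j\times j$ grid as the network. Each row and each column carries the name of a vertex. Diagonal nodes test equality and the other nodes test adjacency. Each clique gives $j!$ solutions, and $\Delta\leq4\lceil\log\nu\rceil$.
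\end{Remark}

\begin{Remark}
The closure assumption cannot be dropped. There are classes closed under induced subgraphs that have unbounded clique-width and tree-width $\bigO(\log n)$ \cite{Bonamy,GW}, so that the junction tree algorithm is polynomial. Their blow-ups have $w=\bigO(\log n)$ by \cite[Theorem~3.6]{OSV} and admit quasi-polynomial inference. Hence \#P-hardness cannot be expected in Theorem~\ref{th:dichotomy} either.
\end{Remark}

Blow-ups were used only in Step~1. They become unnecessary for the quadratic smoothness factor
\begin{equation}\label{eq:quadratic}
 g(m,m')=\alpha^{(m-m')^2},\qquad m,m'\in\{0,\dots,K-1\},
\end{equation}
when the number $K$ of labels is part of the input. After moving the squares into the unary factors, the partition sum is exactly \eqref{eq:Y} with $\gamma=\alpha^{-2}$ and non-negative tables. Every table is a difference of two positive tables, so $2^n$ partition sums replace Step~1. For the upper bound, we use the single vector $A[V\setminus U,U]\,x_U$ as the profile in \eqref{eq:dp}. It takes at most $(nK)^r$ values.

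\begin{Theorem}\label{th:quadratic}
Assume ETH. Let $\alpha\neq1$ be a positive rational and let $\mathcal G$ be any graph class. Inference for the factors \eqref{eq:quadratic}, with $K$ and the unary tables given in the input, takes polynomial time on $\mathcal G$ if and only if $\mathcal G$ has bounded clique-width.
\end{Theorem}

\section{Sum-product circuits}
A \emph{sum-product circuit} computes $Z$, as a polynomial in the entries of the unary factors, from these entries and non-negative real constants by binary additions and multiplications. Examples are the junction tree algorithm, the recursion \eqref{eq:dp}, and complete and decomposable sum-product networks \cite{PD}. Let $g$ have rank at least two, and suppress all labels except those in \eqref{eq:gamma}.

We recall the standard decomposition of such circuits, see e.g.~\cite{MM}. Let the circuit have $s$ gates, inputs included, and fix a set $W$ of at least two vertices. Discard the gates that vanish or do not contribute to the output. As nothing cancels, each remaining gate has a \emph{scope}: each of its monomials contains exactly one variable for each vertex of the scope, and no other variable. Descend from the output, always to the child whose scope contains more of $W$. We reach a gate whose scope contains between one and two thirds of $W$. The output is affine in this gate. Split off the term containing the gate, set the gate to zero, and repeat.

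In this way $Z$ becomes a sum of at most $s$ products. The $j$-th product has two factors with non-negative coefficients, whose scopes are a set $U_j$ and its complement, and $\abs W/3\leq\abs{U_j\cap W}\leq2\abs W/3$. Let $r_j(x)$ be the fraction of the coefficient of the labelling $x$ that this product supplies. Then
\begin{equation}\label{eq:unity}
 r_j(x)\geq0,\qquad\sum_jr_j(x)=1 .
\end{equation}
Fix all labels except a vector $y$ of labels inside $U_j$ and a vector $z$ of labels outside. If $B$ is the adjacency matrix between the two sets of free vertices, then
\begin{equation}\label{eq:ratio}
 r_j(y,z)=\varphi(y)\,\psi(z)\,\gamma^{-y^\top Bz}
\end{equation}
for some non-negative functions $\varphi,\psi$.

\begin{Lemma}\label{lem:entropy}
Let $B$ be a non-singular zero-one matrix of order $d\geq2$. A function of the form \eqref{eq:ratio} with values in $[0,1]$ has mean at most $2^{-cd/\log d}$, where $c>0$ depends only on $\gamma$.
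\end{Lemma}
\begin{proof}
Let the mean be $\bar r>0$, and draw $(y,z)$ with probability proportional to the function. Every point has probability at most $4^{-d}/\bar r$. The vector $u=Bz\in\{0,\dots,d\}^d$ determines $z$, so the entropy satisfies $\ent(y,u)\geq2d+\log\bar r$.

As in the Csisz\'ar sum identity, condition on $\mathcal C_i=(y_1,\dots,y_{i-1},u_{i+1},\dots,u_d)$. In every product $y_lu_l$ with $l\neq i$, one factor is then fixed. The conditional law of $(y_i,u_i)$ therefore has the form $\varphi_i(y_i)\psi_i(u_i)\gamma^{-y_iu_i}$. The log-odds of $y_i$ given $u_i$ are either infinite or an arithmetic progression in $u_i$ with step $-\log\gamma$. Apart from one value $u_i^*$, which depends on $\mathcal C_i$, their absolute value is at least $\abs{\log\gamma}/2$. The entropy of $y_i$ is then at most $1-c'$, where $c'>0$ depends only on $\gamma$.

Let $\pi$ be the probability of $u_i\neq u_i^*$, averaged over $i$, and let $h_2$ be the binary entropy function. The chain rule, Fano's inequality and concavity give
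\begin{align*}
 \ent(y,u)&\leq\ent(u)+\sum_i\ent(y_i\mid u_i,\mathcal C_i)\leq2d-c'\pi d,\\
 \ent(y,u)&\leq\ent(y)+\sum_i\ent(u_i\mid\mathcal C_i)\leq d+d\bigl(h_2(\pi)+\pi\log d\bigr).
\end{align*}
If $\pi\leq1/(10\log d)$, the second bound is at most $1.6\,d$. Otherwise the first is at most $2d-c'd/(10\log d)$.
\end{proof}

Take $W=T$, a well-linked set of size $w-1$. By \eqref{eq:linked}, the cut of each $U_j$ contains a non-singular submatrix of order $\lceil\abs T/3\rceil$. Apply Lemma~\ref{lem:entropy} to it and average over the fixed labels. Each $r_j$ then has mean $2^{-\Omega(w/\log w)}$, and \eqref{eq:unity} gives $s\geq2^{\Omega(w/\log w)}$.

Now consider a circuit for $G[N]$, where $G$ is fixed and $N\to\infty$. Let $W$ be the union of the groups of $T$, and let $d=\lfloor\abs T/5\rfloor\geq1$. At most $4\abs T/5$ of these groups have more than $5/6$ of their vertices in $U_j$, and the same holds for the complement of $U_j$. We can therefore cut $V$ into two sides, each containing at least $d$ vertices of $T$, with the following property. Each group on the first side has at least $N/6$ vertices in $U_j$, and each group on the second side has at least $N/6$ vertices outside $U_j$.

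By \eqref{eq:linked}, this cut contains a non-singular submatrix $B$ of order $d$. Keep $\nu=\lceil N/6\rceil$ labels free inside $U_j$ in each of its row groups, and $\nu$ labels outside $U_j$ in each of its column groups. Fix all other labels. Let $a,b\in\{0,\dots,\nu\}^d$ count the ones among the free labels $y$ and $z$. Then $r_j(y,z)=\varphi(y)\psi(z)\gamma^{-a^\top Bb}$.

Call $(a,b)$ \emph{heavy} if it comes from some $(y,z)$ with $r_j(y,z)\geq1/s$. For two heavy pairs we have
\[
 s^{-2}\leq r_j(y,z)\,r_j(y',z')=r_j(y,z')\,r_j(y',z)\,\gamma^{-(a-a')^\top B(b-b')}\leq\gamma^{-(a-a')^\top B(b-b')}.
\]
Following Minty's parametrisation of monotone sets \cite{Minty}, put $\zeta=a-\operatorname{sign}(\log\gamma)\,Bb$. Two heavy pairs with the same $\zeta$ satisfy $\|a-a'\|^2\leq2\log s/\abs{\log\gamma}$. We may assume $s\leq N^d$. As $a$ and $\zeta$ determine $b$, each value of $\zeta$ belongs to only $N^{o(1)}$ heavy pairs.

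For uniformly random labels, all entries of $a$ and $b$ lie within $\sqrt\nu\log\nu$ of $\nu/2$, except with probability $\bigO(N^{-d})$. Such pairs give at most $N^{d/2+o(1)}$ values of $\zeta$, and each pair has probability at most $\nu^{-d}$. Hence $r_j(x)\geq1/s$ holds with probability at most $N^{-d/2+o(1)}$. By \eqref{eq:unity}, every $x$ satisfies this inequality for some $j$. It follows that $s\geq N^{d/2-o(1)}$. Combining both bounds with Theorem~\ref{th:upper}, and using the number of inputs as a lower bound for small $w$, we obtain the last result.

\begin{Theorem}\label{th:circuits}
Fix a positive $g$ of rank at least two, and let $G$ be any graph with $n$ vertices and rational rank-width $w\geq2$.
\begin{enumerate}
\item The smallest sum-product circuit for $G$ has size between $2^{\Omega(w/\log w)}$ and $n^{\bigO(w)}$. In particular, an arbitrary graph class has circuits of quasi-polynomial size if and only if its graphs satisfy $w\leq(\log n)^{\bigO(1)}$.
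\item For every choice of types, the smallest sum-product circuit for $G[N]$ has size $N^{\Theta(w)}$ as $N\to\infty$.
\end{enumerate}
The implied constants depend only on $g$.
\end{Theorem}

\section{Conclusion}
Under ETH, counting labels along a decomposition of bounded width accounts for all tractable random fields with a non-trivial positive homogeneous pairwise factor and arbitrary unary factors, on classes closed under blow-ups. This also delimits the exactly solvable benchmarks that such classes can supply. For sum-product circuits the same method has the optimal exponent on blow-ups, up to a constant factor, and it is optimal up to a quasi-polynomial on every graph.

Two questions remain open. For unrestricted algorithms we have located the exponent only between $\sqrt w/\log w$ and $w$, and a larger number of terminals in Theorem~\ref{th:routing} cannot close this gap. Moreover, for a fixed number of labels we have no exact polynomial time classification of the classes that are not closed under blow-ups.

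\begin{thebibliography}{99}
\bibitem{CSH} V.~Chandrasekaran, N.~Srebro, and P.~Harsha, ``Complexity of inference in graphical models,'' in \emph{Proc. UAI}, 2008.
\bibitem{Grohe} M.~Grohe, ``The complexity of homomorphism and constraint satisfaction problems seen from the other side,'' \emph{J. ACM}, vol.~54, 2007.
\bibitem{DJ} V.~Dalmau and P.~Jonsson, ``The complexity of counting homomorphisms seen from the other side,'' \emph{Theor. Comput. Sci.}, vol.~329, 2004.
\bibitem{Marx} D.~Marx, ``Can you beat treewidth?'' \emph{Theory of Computing}, vol.~6, 2010.
\bibitem{Flach} B.~Flach, ``A class of random fields on complete graphs with tractable partition function,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~35, 2013, arXiv:1212.2136.
\bibitem{Kotek} T.~Kotek, ``Complexity of Ising polynomials,'' \emph{Combin. Probab. Comput.}, vol.~21, 2012.
\bibitem{KM} T.~Kotek and J.~A. Makowsky, ``Efficient computation of generalized Ising polynomials on graphs with fixed clique-width,'' arXiv:1505.06617.
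\bibitem{OSV} S.~Oum, S.~H. S{\ae}ther, and M.~Vatshelle, ``Faster algorithms for vertex partitioning problems parameterized by clique-width,'' \emph{Theor. Comput. Sci.}, vol.~535, 2014, arXiv:1311.0224.
\bibitem{BG} A.~Bulatov and M.~Grohe, ``The complexity of partition functions,'' \emph{Theor. Comput. Sci.}, vol.~348, 2005.
\bibitem{ABMR} R.~Adhikary, K.~Bose, S.~Mukherjee, and B.~Roy, ``Complexity of maximum cut on interval graphs,'' in \emph{Proc. SoCG}, 2021.
\bibitem{FGLS} F.~V. Fomin, P.~A. Golovach, D.~Lokshtanov, and S.~Saurabh, ``Almost optimal lower bounds for problems parameterized by clique-width,'' \emph{SIAM J. Comput.}, vol.~43, 2014.
\bibitem{ACMS} A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart, ``Connecting knowledge compilation classes and width parameters,'' arXiv:1811.02944.
\bibitem{Korhonen} T.~Korhonen, ``Lower bounds on dynamic programming for maximum weight independent set,'' arXiv:2102.06901.
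\bibitem{dCM} A.~de~Colnet and S.~Mengel, ``A compilation of succinctness results for arithmetic circuits,'' arXiv:2110.13014.
\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{GKMW} J.~Geelen, O.~Kwon, R.~McCarty, and P.~Wollan, ``The grid theorem for vertex-minors,'' \emph{J. Combin. Theory Ser. B}, vol.~158, 2023.
\bibitem{OS} S.~Oum and P.~Seymour, ``Approximating clique-width and branch-width,'' \emph{J. Combin. Theory Ser. B}, vol.~96, 2006.
\bibitem{BT} B.~Beckermann and A.~Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, 2017.
\bibitem{Murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{FR} M.~Fortin and C.~Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \emph{S\'em. Lothar. Combin.}, vol.~52, 2004.
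\bibitem{IQS} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam, ``Constructive non-commutative rank computation is in deterministic polynomial time,'' \emph{Comput. Complexity}, vol.~27, 2018, arXiv:1512.03531.
\bibitem{BJ} M.~Bl\"aser and G.~Jindal, ``On the complexity of symmetric polynomials,'' in \emph{Proc. ITCS}, 2019.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.
\bibitem{GR} M.~C. Golumbic and U.~Rotics, ``On the clique-width of some perfect graph classes,'' \emph{Int. J. Found. Comput. Sci.}, vol.~11, 2000.
\bibitem{BL} A.~Brandst\"adt and V.~V. Lozin, ``On the linear structure and clique-width of bipartite permutation graphs,'' \emph{Ars Combin.}, vol.~67, 2003.
\bibitem{Bonamy} M.~Bonamy \emph{et al.}, ``Sparse graphs with bounded induced cycle packing number have logarithmic treewidth,'' \emph{J. Combin. Theory Ser. B}, vol.~167, 2024.
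\bibitem{GW} F.~Gurski and E.~Wanke, ``The tree-width of clique-width bounded graphs without $K_{n,n}$,'' in \emph{Proc. WG}, 2000.
\bibitem{PD} H.~Poon and P.~Domingos, ``Sum-product networks: A new deep architecture,'' in \emph{Proc. UAI}, 2011.
\bibitem{MM} J.~Martens and V.~Medabalimi, ``On the expressive efficiency of sum product networks,'' arXiv:1411.7717.
\bibitem{Minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, 1962.
\end{thebibliography}

\end{document}
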